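# On the CVT Energy in Convex Domains — A Short Proof of $C^2$ Smoothness at Distinct Seeds

Claude

*Autonomous unpublished manuscript*

The energy of a centroidal Voronoi tessellation (CVT) changes its expression whenever the Voronoi diagram changes its structure. Liu et al. showed that it is nevertheless $C^2$ at distinct seeds, for a convex planar domain with a $C^2$ density, and stated the same result in 3D. We give a short, self-contained proof for every compact convex domain in $\mathbb R^N$, $N\ge2$, and every continuous nonnegative density. A seed controls only one face of any cell other than its own, so it suffices to differentiate a one-dimensional integral in its upper limit. No classification of degenerate diagrams and no deformation of cells is needed. The argument extends to open sets of configurations in non-convex compact domains on which no Voronoi face shares positive area with the boundary, and to costs that are nondecreasing $C^2$ functions of the distance.

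Key Words: centroidal Voronoi tessellation, energy smoothness, Hessian, optimal quantization

## 1. INTRODUCTION

A *centroidal Voronoi tessellation (CVT)* divides a domain into Voronoi cells whose centers of mass are their own seeds. Such tessellations are used in quantization, clustering and mesh generation, and they arise as the critical points of an energy function [Du et al. 1999].

The usual justification for minimizing this energy by Newton-like methods requires two continuous derivatives. These are not evident, because faces of the diagram appear and disappear as the seeds move. Liu et al. [2008, Theorems 1 and 2] assert that the energy is $C^2$ at distinct seeds in a compact convex domain in 2D or 3D with a $C^2$ density. Their report proves the planar case and conjectures that a continuous density suffices.

The present paper gives a proof that never examines the structure of the diagram. Its tools are Fubini's theorem, the fundamental theorem of calculus and dominated convergence. For distinct seeds and a continuous nonnegative density in $\mathbb R^N$, $N\ge 2$, the contributions are:

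—a short proof of $C^2$ smoothness in any compact convex domain, which contains both theorems of Liu et al. and their conjecture, and also yields the Hessian;

—an extension to any compact domain, on open sets of configurations whose faces meet the boundary in sets of zero area;

—an extension of both results to nondecreasing $C^2$ functions of the distance.

Section 2 fixes the notation and reviews earlier proofs. Section 3 states the results, and Section 4 discusses their scope. The whole proof of the main theorem is Appendix A. The extensions are proved in Appendix B.

## 2. BACKGROUND AND PREVIOUS WORK

### 2.1 CVT formulation

Throughout, $N\ge2$, the domain $\Omega\subset\mathbb R^N$ is compact, and the density $\rho:\Omega\to[0,\infty)$ is continuous. A *configuration* is a tuple $\mathbf X=(\mathbf x_i)_{i=1}^n$ of distinct points of $\mathbb R^N$, called seeds. We write $\mathbf\Gamma_c$ for the set of configurations with all seeds in $\Omega$, possibly on its boundary. The cells and bisectors are

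$$\Omega_i=\{\mathbf x\in\Omega:\|\mathbf x-\mathbf x_i\|\le\|\mathbf x-\mathbf x_k\|\ \text{for all }k\},\qquad B_{ij}=\{\mathbf x\in\mathbb R^N:\|\mathbf x-\mathbf x_i\|=\|\mathbf x-\mathbf x_j\|\},\quad i\ne j.$$

Volume is denoted by $\mathrm d\mathbf x$, and $(N-1)$-dimensional area on a hyperplane by $\sigma$. The cells cover $\Omega$ and overlap only on bisectors, so the *CVT energy* is

$$F(\mathbf X)=\sum_{i=1}^n\int_{\Omega_i}\rho(\mathbf x)\|\mathbf x-\mathbf x_i\|^2\,\mathrm d\mathbf x=\int_\Omega\rho(\mathbf x)\min_i\|\mathbf x-\mathbf x_i\|^2\,\mathrm d\mathbf x. \tag{1}$$

The mass and first moment of a cell are $m_i=\int_{\Omega_i}\rho\,\mathrm d\mathbf x$ and $\mathbf b_i=\int_{\Omega_i}\rho\,\mathbf x\,\mathrm d\mathbf x$.

### 2.2 Previous proofs of smoothness

Formulae for the derivatives of $F$ go back to Iri et al. [1984] and Asami [1991]. The difficulty is to show that the second derivatives exist and are continuous at degenerate diagrams.

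Liu et al. [2008] classify the singular vertices of a planar diagram into three types. They attach an expression for $F$ to each combinatorial structure and extend it beyond its region of validity using oriented chains. They then show that neighboring expressions agree to second order.

De Gournay et al. [2019] treat all dimensions, as well as weights and more general costs. In the Euclidean convex case they obtain $C^2$ smoothness for densities in $C^0\cap W^{1,1}$. They construct a flow that approximately transports a cell, cut it off near the corners, and estimate the volume of the error. They then apply Stokes' formula and remove the cutoff. Continuity of the Hessian is a separate lemma. Gu et al. [2026] build on this result.

In quantization theory, second derivatives for densities continuous on all of $\mathbb R^N$, under integrability or decay conditions, are given by Pollard [1982] and by Liu and Pagès [2020, Proposition 3.1]. These statements do not directly cover a positive density on $\Omega$, whose extension by zero jumps at the boundary. The formulae for the derivatives of a cell integral in Lemma 1 below, including the reduction of the diagonal derivative to the others, appear in Fort and Pagès [1995, Lemma 11]. Ruan [2026] differentiates the masses and moments of weighted cells by perturbing all sites and weights together.

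The closest method is that of Mérigot et al. [2018], who translate one facet of a polyhedron at a time and use the fundamental theorem of calculus. Their facet normals stay fixed, whereas a moving seed tilts its bisectors. We write the moving bisector as a graph, so that tilting and translation are handled alike. All other constraints, including the domain, go into the integrand. Existence and continuity of the derivative then follow from the same observation about null sets.

Our last step freezes the cells to bound the energy from above. This is the standard envelope idea behind Lloyd's method; see [Du et al. 1999] and, for a recent envelope proof of the gradient formula, [Després and Geshkovski 2026]. We claim no originality for the formulae or for these separate devices. The contribution is the short argument assembled from them, which uses none of the results cited above.

## 3. ENERGY SMOOTHNESS

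A convex domain with empty interior has $F\equiv0$. For all other convex domains we have the following.

**THEOREM 1.** *Let $\Omega\subset\mathbb R^N$ be compact and convex with nonempty interior, and let $\rho\ge0$ be continuous on $\Omega$. Then $F$ is $C^2$ on an open set $U\subset(\mathbb R^N)^n$ of configurations that contains $\mathbf\Gamma_c$. On $U$,*

$$\nabla_{\mathbf x_i}F=2(m_i\mathbf x_i-\mathbf b_i), \tag{2}$$

*and the blocks of the Hessian are*

$$\begin{aligned}
\mathbf H_{ij}&=2\int_{\Omega_i\cap\Omega_j}\frac{(\mathbf x_i-\mathbf x)(\mathbf x_j-\mathbf x)^T}{\|\mathbf x_j-\mathbf x_i\|}\,\rho\,\mathrm d\sigma,\qquad j\ne i,\\
\mathbf H_{ii}&=2m_i\mathbf I-2\sum_{j\ne i}\int_{\Omega_i\cap\Omega_j}\frac{(\mathbf x_i-\mathbf x)(\mathbf x_i-\mathbf x)^T}{\|\mathbf x_j-\mathbf x_i\|}\,\rho\,\mathrm d\sigma .
\end{aligned} \tag{3}$$

Appendix A contains the proof. It shows that the integral of a continuous function over a cell is $C^1$ in the seeds, and applies this fact first to $F$ and then to its gradient.

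Convexity serves only to keep faces from running along the boundary.

**THEOREM 2.** *Let $\Omega$ be any compact set, and let $\rho\ge0$ be continuous on $\Omega$. Let $U$ be an open set of configurations, each of which satisfies*

$$\sigma(\Omega_i\cap\Omega_j\cap\partial\Omega)=0\qquad\text{for all }i\ne j. \tag{4}$$

*Then $F$ is $C^2$ on $U$, and (2) and (3) hold there.*

The next result covers the locational energies of [Liu et al. 2008, Remark 1].

**THEOREM 3.** *Let $N\ge2$, let $\Omega$, $\rho$ and $U$ be as in Theorem 1 or Theorem 2, and let $W\in C^2([0,\infty))$ be nondecreasing. Then $F_W(\mathbf X)=\sum_i\int_{\Omega_i}\rho(\mathbf x)W(\|\mathbf x-\mathbf x_i\|)\,\mathrm d\mathbf x$ is $C^2$ on $U$.*

Both are proved in Appendix B. Two examples show how the argument treats degenerate configurations.

**EXAMPLE 1.** *Take the four co-circular seeds $(\pm\frac12,\pm\frac12)$ in $[-1,1]^2$. A bisector $B_{ij}$ meets the other bisectors of $\mathbf x_i$ at the origin and meets the boundary at two points. The proof discards these three points from an integral along $B_{ij}$. It does not need to know how the central vertex splits under perturbation.*

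**EXAMPLE 2.** *Let $\Omega$ be a planar annulus. A line meets $\partial\Omega$ in at most four points, so (4) always holds and $F$ is $C^2$ at every configuration. This includes configurations with a face tangent to the inner circle. Tangency is listed in [Liu et al. 2008, Section 3] as a cause of lost smoothness, but by itself it is harmless.*

## 4. CONCLUSION AND DISCUSSION

At distinct seeds in a compact convex domain with continuous density, $C^2$ smoothness of the CVT energy rests on one geometric fact: almost every point of a bisector $B_{ij}$ avoids the boundary and the other bisectors of $\mathbf x_i$. The combinatorics of the diagram and the derivatives of the density play no part.

Condition (4) has been shown to be sufficient; we do not claim that it is necessary. Coincident seeds and constrained CVTs on surfaces are outside the scope of our theorems.

## A. PROOF OF THEOREM 1

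**Null sets on a bisector** – Let $U$ be the set of configurations in which every bisector has interior points of $\Omega$ strictly on both sides. This set is open. It contains $\mathbf\Gamma_c$, because $B_{ij}$ strictly separates $\mathbf x_i$ from $\mathbf x_j$ and $\Omega$ is the closure of its interior. For $\mathbf X\in U$ and distinct $i,j,k$,

$$\sigma(B_{ij}\cap\partial\Omega)=0\qquad\text{and}\qquad\sigma(B_{ij}\cap B_{ik})=0. \tag{5}$$

Indeed, by convexity $B_{ij}$ contains an interior point of $\Omega$, and each ray from that point meets $\partial\Omega$ exactly once. Polar coordinates in $B_{ij}$ give the first equality. The second holds because $B_{ij}$ and $B_{ik}$ are different hyperplanes: they reflect $\mathbf x_i$ to different points.

**LEMMA 1.** *If $f$ is continuous on $\Omega$, then each $M_i(\mathbf X)=\int_{\Omega_i}f\,\mathrm d\mathbf x$ is $C^1$ on $U$.*

PROOF: Since $\sum_k M_k=\int_\Omega f$ is constant, it suffices to show that $\nabla_{\mathbf x_j}M_i$ exists and is continuous for all pairs $j\ne i$. The remaining derivative is then $\nabla_{\mathbf x_i}M_i=-\sum_{k\ne i}\nabla_{\mathbf x_i}M_k$.

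Fix $j\neq i$. Near a given configuration, choose fixed orthonormal coordinates $\mathbf x=(\mathbf y,t)\in\mathbb R^{N-1}\times\mathbb R$ in which the seeds $\mathbf x_k=(\mathbf y_k,t_k)$ satisfy $t_i<t_j$. Then $\|\mathbf x-\mathbf x_i\|\le\|\mathbf x-\mathbf x_j\|$ means $t\le\tau(\mathbf X,\mathbf y)$, where

$$\tau(\mathbf X,\mathbf y)=\frac{t_i+t_j}{2}+\frac{\|\mathbf y-\mathbf y_j\|^2-\|\mathbf y-\mathbf y_i\|^2}{2(t_j-t_i)}$$

is a smooth function whose graph is $B_{ij}$. Put $g(\mathbf X,\mathbf x)=f(\mathbf x)$ if $\mathbf x\in\Omega$ and $\|\mathbf x-\mathbf x_i\|\le\|\mathbf x-\mathbf x_k\|$ for all $k\ne i,j$, and put $g=0$ otherwise. With $P$ the projection of $\Omega$ to $\mathbb R^{N-1}$, Fubini's theorem gives

$$M_i(\mathbf X)=\int_P\int_{-\infty}^{\tau(\mathbf X,\mathbf y)}g(\mathbf X,\mathbf y,t)\,\mathrm dt\,\mathrm d\mathbf y. \tag{6}$$

Here *$\mathbf x_j$ occurs only in the upper limit*.

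The function $g$ is jointly continuous at $(\mathbf X,\mathbf x)$ unless $\mathbf x$ lies on $\partial\Omega$ or on some $B_{ik}$ with $k\ne i,j$. So by (5):

$(*)$ *For each $\mathbf X$ and almost every $\mathbf y$, $g$ is jointly continuous at $(\mathbf X,\mathbf y,\tau(\mathbf X,\mathbf y))$.*

For these $\mathbf y$, the fundamental theorem of calculus differentiates the inner integral in (6) with respect to $\mathbf x_j$. Its difference quotients are bounded by $\sup|f|\cdot\sup\|\nabla_{\mathbf x_j}\tau\|$, the last supremum being over $P$ and a compact neighborhood of $\mathbf X$. Dominated convergence yields

$$\nabla_{\mathbf x_j}M_i(\mathbf X)=\int_P g\bigl(\mathbf X,\mathbf y,\tau(\mathbf X,\mathbf y)\bigr)\,\nabla_{\mathbf x_j}\tau(\mathbf X,\mathbf y)\,\mathrm d\mathbf y. \tag{7}$$

This integrand obeys the same bound. By $(*)$, at any given $\mathbf X$ it is continuous in $\mathbf X$ for almost every $\mathbf y$. Hence (7) is continuous, again by dominated convergence. □

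**Smoothness of $F$** – By Lemma 1, $m_i$ and $\mathbf b_i$ are $C^1$ on $U$. Therefore so is

$$F(\mathbf X)=\int_\Omega\rho\,\|\mathbf x\|^2\,\mathrm d\mathbf x+\sum_i\bigl(m_i\|\mathbf x_i\|^2-2\,\mathbf b_i\cdot\mathbf x_i\bigr).$$

Fix $\mathbf X\in U$, freeze its cells, and let

$$Q(\mathbf Z)=\sum_i\int_{\Omega_i(\mathbf X)}\rho\,\|\mathbf x-\mathbf z_i\|^2\,\mathrm d\mathbf x .$$

By the minimum in (1), $Q\ge F$, with equality at $\mathbf Z=\mathbf X$. The two gradients thus agree at $\mathbf X$, that is, $\nabla_{\mathbf x_i}F=2(m_i\mathbf x_i-\mathbf b_i)$. The right side is $C^1$ on $U$, so $F$ is $C^2$.

**The Hessian** – It remains only to read off (3). At $\mathbf x=(\mathbf y,\tau)\in B_{ij}$ we have

$$\nabla_{\mathbf x_j}\tau=\frac{\mathbf x_j-\mathbf x}{t_j-t_i},\qquad \mathrm d\sigma=\frac{\|\mathbf x_j-\mathbf x_i\|}{t_j-t_i}\,\mathrm d\mathbf y .$$

On $B_{ij}$, the function $g$ equals $f$ on $\Omega_i\cap\Omega_j$ and vanishes elsewhere. So (7) becomes

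$$\nabla_{\mathbf x_j}M_i=\int_{\Omega_i\cap\Omega_j}f(\mathbf x)\,\frac{\mathbf x_j-\mathbf x}{\|\mathbf x_j-\mathbf x_i\|}\,\mathrm d\sigma,\qquad j\ne i .$$

Differentiating (2) with this formula and $\nabla_{\mathbf x_i}M_i=-\sum_{k\ne i}\nabla_{\mathbf x_i}M_k$ gives (3). ■

## B. PROOFS OF THEOREMS 2 AND 3

**Proof of Theorem 2** – Once $U$ is given, Appendix A uses convexity only to obtain $(*)$ through the first equality in (5). Suppose that $\mathbf x\in B_{ij}\cap\partial\Omega$ lies outside $\Omega_i\cap\Omega_j$. Then a third seed is strictly closer to $\mathbf x$ than $\mathbf x_i$ is, so $g$ vanishes near $(\mathbf X,\mathbf x)$ and is continuous there. The other points of $B_{ij}\cap\partial\Omega$ form a null set by (4). Thus $(*)$ holds, and the rest of the proof is unchanged. ■

**Proof of Theorem 3** – We first add a parameter to Lemma 1. If $f(\mathbf z,\mathbf x)$ and $\nabla_{\mathbf z}f$ are continuous on $\mathbb R^N\times\Omega$, then

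$$(\mathbf X,\mathbf z)\mapsto\int_{\Omega_i(\mathbf X)}f(\mathbf z,\mathbf x)\,\mathrm d\mathbf x\quad\text{is }C^1\text{ on }U\times\mathbb R^N. \tag{8}$$

Its derivatives in the seeds are signed sums of integrals (7). These are continuous in $(\mathbf X,\mathbf z)$, since $(*)$ holds with $\mathbf z$ as an additional variable of $g$. Its gradient in $\mathbf z$ is $\int_{\Omega_i}\nabla_{\mathbf z}f\,\mathrm d\mathbf x$. This is continuous by dominated convergence, because for $\mathbf x$ off the bisectors of $\mathbf X$, membership in $\Omega_i$ is unchanged by small perturbations of $\mathbf X$. This proves (8).

Suppose now that $K(\mathbf z)=W(\|\mathbf z\|)$ is $C^2$ on $\mathbb R^N$. By (8) with $f=\rho(\mathbf x)K(\mathbf z-\mathbf x)$, the energy $F_W$ is $C^1$. Since $W$ is nondecreasing, freezing the cells again gives an upper bound that touches $F_W$ at $\mathbf X$. Hence

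$$\nabla_{\mathbf x_i}F_W=\int_{\Omega_i}\rho(\mathbf x)\,\nabla K(\mathbf x_i-\mathbf x)\,\mathrm d\mathbf x .$$

This is $C^1$ by (8), so $F_W$ is $C^2$.

For general $W$, the kernel $K$ may be singular at the origin. Work near a given configuration, where the seeds stay more than $2\delta$ apart for some $\delta>0$. Choose a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ near $0$ and to $0$ on $[\delta,\infty)$, and set

$$W_1(r)=-\int_r^\infty\chi(s)W'(s)\,\mathrm ds,\qquad W_0=W-W_1 .$$

Then $W_0$ is $C^2$, nondecreasing and constant near $0$, so the preceding case applies to $F_{W_0}$.

The kernel $K_1(\mathbf z)=W_1(\|\mathbf z\|)$ vanishes for $\|\mathbf z\|\ge\delta$, and every point of $\Omega$ within $\delta$ of $\mathbf x_i$ belongs to $\Omega_i$. Extending $\rho$ by zero, we obtain

$$F_W(\mathbf X)=F_{W_0}(\mathbf X)+\sum_i(\rho*K_1)(\mathbf x_i).$$

Away from the origin, $K_1$ has bounded first derivatives and second derivatives of size $O(1/\|\mathbf z\|)$. These are integrable because $N\ge2$. They are also its distributional derivatives, since integration by parts outside a ball of radius $\varepsilon$ leaves boundary terms of size $O(\varepsilon^{N-1})$. The convolution of a bounded function with an integrable one is continuous. Thus $\rho*K_1$ has continuous derivatives up to order two, and $F_W$ is $C^2$. ■
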